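# The Population Cost of Encroachment in Group Formation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial group formation game of Wang et al., every directed acyclic graph (DAG) is the encroachment graph of some acceptance equilibrium (AE). We ask how large a population this takes, and how the answer changes at a strong acceptance equilibrium (SAE), where members of a group may deviate together. We fix a dimension $d\ge2$ and a group utility $R/(1+D)^\alpha$ with $\alpha>0$, where $R$ is the group's resources and $D$ its dispersion. Population is total resources, in units of the smallest individual resource, and agents may share locations. For the most demanding DAG on $m$ nodes, we show the following.

1. At an AE, the required population is $m^2$ up to a logarithmic factor, whether $D$ is diameter, volume or surface area.
2. At an SAE, the same bound holds for volume, and for surface area when $d\ge3$.
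3. At an SAE, the required population is $2^{\Theta(m)}$ for diameter. The same holds for planar perimeter, except that for $\alpha=1$ our lower bound is $2^{\Omega(\sqrt m)}$.

The lower bounds in item 3 hold even for DAGs of degree three. They follow from a structural theorem: for diameter and perimeter, the encroachment graph of an SAE of polynomial population is sparse and has small separators.

## I. Introduction

Groups that draw their members from a common region often overlap. A gang may have members living on a rival's turf, and a club may recruit in the area served by another. Wang, Moharrami, Jin, Kempe, Brantingham and Liu [1] modeled this with a game in which groups gain from pooled resources and lose from geographic dispersion. One group *encroaches* on another if it has a member in the other's convex hull. They proved that this relation is acyclic at every acceptance equilibrium (AE). They also proved that, under conditions on the utility, every DAG occurs.

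This suggests that equilibrium predicts nothing about encroachment beyond acyclicity. However, the construction in [1] may use as many agents, and as much inequality among them, as it likes. It also guards only against individual deviations, although [1] defines a strong acceptance equilibrium (SAE) that guards against joint ones. We therefore ask: *how large or unequal must a society be to sustain a given pattern of encroachment, and does it matter whether its members can move together?*

We use the utilities $R/(1+D)^\alpha$; the example in [1] has $\alpha=1$. We measure a society by its *population* $W=\sum_i r_i/\min_i r_i$, where $r_i$ is agent $i$'s resources. The table gives the population required by the most demanding $m$-node DAG, for fixed $d\ge2$ and $\alpha>0$. It covers all three dispersion measures proposed in [1]. Here $\tilde\Theta(m^2)$ means between $\Omega(m^2/\log m)$ and $O(m^2)$.

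| Dispersion $D$ | AE | SAE |
|---|---|---|
| Diameter | $\tilde\Theta(m^2)$ | $2^{\Theta(m)}$ |
| Perimeter ($d=2$), $\alpha\ne1$ | $\tilde\Theta(m^2)$ | $2^{\Theta(m)}$ |
| Perimeter ($d=2$), $\alpha=1$ | $\tilde\Theta(m^2)$ | between $2^{\Omega(\sqrt m)}$ and $2^{O(m)}$ |
| Volume, or surface area with $d\ge3$ | $\tilde\Theta(m^2)$ | $\tilde\Theta(m^2)$ |

The lower bounds allow arbitrary resources, while the upper bounds use unit resources only.

Section III proves the quadratic bounds. Section IV contains the main structural result. In the first two rows of the table, each territory of an SAE meets only $O(\log W)$ territories of at least its own diameter. The encroachment graph has $O(m\log W)$ edges and a balanced separator of size $O(m^{1-1/d}\log^{1/d}W)$. Section V realizes every DAG at an SAE of population $2^{O(m)}$, which also shows that the $O(\log W)$ bound is optimal.

These results add to what can be inferred from a map of territories. According to [1], an encroachment reveals which of two groups is stronger. For diameter, we find that $k$ pairwise overlapping territories reveal more. Either some faction has a profitable move that would be accepted, or the number of agents times the ratio of largest to smallest resources is $2^{\Omega(k)}$. This statement is asymptotic, and we do not optimize its constants.

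The closest work is [1], from which we take the model, Lemma 1(b), and the idea of encoding edges at crossings of segments. Its realization theorem concerns AEs and gives no population bound. It also requires dispersion to increase strictly with the hull, which excludes diameter. (Our comparisons are with [1]; the journal version [2] was not available to us.) The model is extended to several resource types in [3]. It is a hedonic game [4], [5] with a common ranking of coalitions [6]. For other utilities, the question of whether stable groups on a line can interleave is studied in [7], [8]. On the geometric side, we use the low-density condition of van der Stappen et al. [9] and a separator theorem of Har-Peled and Quanrud [10], which descends from [11]. Those works assume low density or a similar condition, whereas here it follows from stability.

## II. The Group Formation Game

### A. The model

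Agent $i$ has a location $x_i\in\mathbb R^d$, where $d\ge2$, and resources $r_i>0$. Locations may coincide. For a nonempty set $G$ of agents, let $R_G=\sum_{i\in G}r_i$. Its *territory* $X_G$ is the convex hull of its members' locations, and $\Delta_G$ is the diameter of $X_G$. Every member of $G$ receives the utility

$$U_G=\frac{R_G}{(1+D_G)^\alpha},\qquad \alpha>0. \tag{1}$$

The *coverage* $D_G$ is the diameter, volume or surface area of $X_G$. Surface area is extended to flat sets by continuity. Thus a $(d-1)$-dimensional convex set has surface area twice its $(d-1)$-volume, and a set of lower dimension has surface area zero.

We call the coverage *linear* if it is diameter, or perimeter with $d=2$. Otherwise we call it *higher-order*. A linear coverage satisfies

$$\Delta_G\le D_G\le\pi\Delta_G, \tag{2}$$

and, whenever all members of $S$ are within distance $\delta$ of $X_G$,

$$D_{G\cup S}\le D_G+2\pi\delta. \tag{3}$$

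Throughout, constants may depend on $d$ and $\alpha$ but on nothing else.

### B. Equilibrium and stability

Fix a partition of the agents into groups. A nonempty subset $S$ of a group $G$ has a *deviation* if either

- $U_S>U_G$, so that $S$ gains by seceding; or
- some other group $G'$ has $U_{G'\cup S}>U_G$ and $U_{G'\cup S}\ge U_{G'}$, so that $S$ gains by joining $G'$ and is accepted.

The partition is an *AE* if no single agent has a deviation. It is an *SAE* if no subset of a group has one. Its *encroachment graph* has an edge $(G,G')$ between distinct groups whenever a member of $G$ lies in $X_{G'}$.

### C. Population

Multiplying all resources by a constant does not affect equilibria, so we normalize $\min_i r_i=1$.

**Definition 1.** The *population* of a game is $W=\sum_i r_i$. For a DAG $\mathcal G$, take the infimum of $W$ over all games having an AE with encroachment graph $\mathcal G$. Let $W_{\rm AE}(m)$ be the maximum of this quantity over DAGs with $m$ nodes. Define $W_{\rm SAE}(m)$ in the same way.

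We assume $m\ge2$, so $W\ge2$. The nodes of a DAG are numbered $1,\dots,m$ so that every edge $(i,j)$ has $i<j$.

**Lemma 1.** *Let $G$ be a group of an AE.*

*(a) We have $1\le U_G\le W$ and $1+D_G\le W^{1/\alpha}$.*

*(b) If a member $i$ of another group $G'$ satisfies $D_{G\cup\{i\}}=D_G$, then $U_{G'}\ge(1+1/R_G)U_G$. In particular, this holds if $G'$ encroaches on $G$.*

*Proof.* An agent alone obtains $r_i\ge1$, so $1\le U_G\le R_G\le W$. Also $(1+D_G)^\alpha=R_G/U_G\le W$. In (b), $G$ would accept $i$, so she must not gain by moving. Hence $U_{G'}\ge U_{G\cup\{i\}}=(1+r_i/R_G)U_G$. ∎

## III. Equilibria with Quadratic Population

### A. A lower bound

**Proposition 1.** *If the encroachment graph of an AE contains a directed path on $m$ nodes, then $W\ln W\ge(m-1)^2/2$.*

*Proof.* Let the path be $G_1,\dots,G_m$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\ln W\ge\ln\frac{U_{G_1}}{U_{G_m}}\ge\sum_{k=2}^m\ln\Big(1+\frac1{R_{G_k}}\Big)\ge\sum_{k=2}^m\frac1{2R_{G_k}}\ge\frac{(m-1)^2}{2W}.\qquad∎$$

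### B. A construction

As in [1], we place groups on crossing segments. We make the segments nearly parallel and increasingly long, so that the construction also works for diameter. Given a DAG $\mathcal G$ and $g>0$, proceed as follows in the plane of the first two coordinates.

1. For small $\epsilon>0$, let $\ell_j$ be the segment $y=\epsilon^j\big(x-(2j-1)g\big)$, $|x|\le2jg$.
2. Give $G_j$ one agent at each endpoint of $\ell_j$.
3. For each edge $(i,j)$, give $G_i$ one agent at $\ell_i\cap\ell_j$.
4. Add agents at the right endpoint of $\ell_j$ until $G_j$ has the size specified below.

All resources equal 1. For $i<j$, the lines through $\ell_i$ and $\ell_j$ cross at abscissa $(2i-1)g+o(1)$ as $\epsilon\to0$. So for small $\epsilon$ the segments cross pairwise, no three lines are concurrent, and no endpoint lies on another line. The encroachment graph is therefore $\mathcal G$.

**Lemma 2.** *For linear coverage, the parameters can be chosen so that this partition is an AE with $O(m^2)$ agents.*

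*Proof.* The coverage of a segment is $\kappa$ times its length, where $\kappa\in\{1,2\}$. Set $g=1/(4\kappa m)$. Give every group $M$ agents, where $M$ is the least integer exceeding $\max\{m,2^\alpha,16m/\alpha\}$.

Consider the limiting locations as $\epsilon\to0$. They are collinear, and $D_{G_j}=j/m\le1$. Thus $U_{G_j}>1$, and no agent gains by leaving alone.

Let $i<j$. Adding a member of $G_j$ to $G_i$, or a member of $G_i$ to $G_j$, produces a set $A$ with $M+1$ agents and $D_A\ge D_{G_i}+1/(4m)$. Hence

$$\frac{U_A}{U_{G_i}}\le\frac{1+1/M}{(1+1/(8m))^\alpha}\le\frac{1+1/M}{1+\alpha/(16m)}<1.$$

So $G_i$ rejects each member of $G_j$, and no member of $G_i$ wants to join $G_j$. These finitely many strict inequalities persist for small $\epsilon>0$. ∎

**Lemma 3.** *For higher-order coverage, $\mathcal G$ is the encroachment graph of an SAE with $O(m^2)$ unit-resource agents.*

*Proof.* Let $k=d$ for volume and $k=d-1$ for surface area, so $k\ge2$. Take $g=1$. For $t=3,\dots,k$, give $G_j$ an additional agent at the right endpoint of $\ell_j$ translated by the $t$-th coordinate vector. Pad the groups so that $|G_j|=2m+d-j$.

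The affine hull $A_j$ of $G_j$ has dimension $k-1$, so $D_{G_j}=0$. The only outsiders in $A_j$ are the agents placed for edges $(i,j)$, so the encroachment graph is still $\mathcal G$. Any agent outside $A_j$ would give $G_j$ positive coverage. Dilate the configuration until $(1+D_{G_j\cup\{a\}})^\alpha>W$ for every $j$ and every such agent $a$. Then $G_j$ rejects every set containing one.

The only remaining move into $G_j$ is by a single agent from some $G_i$ with $i<j$. She would obtain $|G_j|+1\le|G_i|$, which is no gain. Finally, secession loses resources and cannot reduce coverage. ∎

Together, these statements give the following.

**Theorem 1.** *For utility (1) and each of the three coverages, $W_{\rm AE}(m)$ is $\Omega(m^2/\log m)$ and $O(m^2)$. For higher-order coverage, the same bounds hold for $W_{\rm SAE}(m)$.*

## IV. Structural Properties of SAE

In this section the coverage is linear and the partition is an SAE.

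**Definition 2** ([9], [10]). The *density* of the territories is the least $\lambda$ such that, for every $\rho\ge0$, each set of diameter $\rho$ meets at most $\lambda$ territories of diameter at least $\rho$.

Fix a set of diameter $\rho$ and take one of its points as the origin. To bound the density, it suffices to bound the size of

$$\mathcal F=\{G:\ \Delta_G\ge\rho,\ \operatorname{dist}(0,X_G)\le\rho\}.$$

Every member of a group $G\in\mathcal F$ is within $2\Delta_G$ of the origin. Write $L_G=1+\Delta_G$.

### A. Groups of similar extent

Groups of similar extent, utility and shape would merge.

**Lemma 4.** *For all $s,u\ge1$, only $O(1)$ groups $G\in\mathcal F$ have $L_G\in[s,2s)$ and $U_G\in[u,2u)$.*

*Proof.* By (2), these groups have $s\le1+D_G<2\pi s$. Their resources therefore agree within the factor $\Lambda=2(2\pi)^\alpha$. Choose a constant $\epsilon>0$ with $(1+2\pi\epsilon)^\alpha<1+1/\Lambda$.

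All their members lie in the ball of radius $4s$ about the origin. Divide this ball into $N=O(1)$ cells of diameter at most $\epsilon s$. If there are more than $2^N$ groups, then two of them, $G$ and $G'$, have members in exactly the same cells. Say $U_G\ge U_{G'}$. Then, using (3),

$$1+D_{G\cup G'}\le(1+2\pi\epsilon)(1+D_G),\qquad R_{G\cup G'}\ge(1+1/\Lambda)R_G.$$

Hence $U_{G\cup G'}>U_G\ge U_{G'}$, so the whole of $G'$ has a deviation. ∎

By Lemma 1(a), $L_G$ and $U_G$ each range over $O(\log W)$ dyadic intervals. Lemma 4 thus gives $|\mathcal F|=O(\log^2W)$. To remove one logarithm, we show that extent and utility cannot vary independently.

### B. Groups of very different extent

Let $\beta=(1-\alpha)/2$ if $\alpha<1$, and $\beta=1$ otherwise. Put $\Phi_G=U_G/L_G^\beta$. Let $K$ be a sufficiently large constant, and call $G\in\mathcal F$ *large* if $\Delta_G\ge K(1+\rho)$.

**Lemma 5.** *Suppose that the coverage is diameter or that $\alpha\neq1$. The large groups can be divided into $O(1)$ classes with the following property. If $G,G'$ are in the same class and $\Delta_{G'}\le\Delta_G/K$, then $\Phi_{G'}/\Phi_G\notin[1/2,2]$.*

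*Proof.* Write $\Delta=\Delta_G$ and $\Delta'=\Delta_{G'}$. For a pair as in the statement, $\rho\le\Delta'/K$ and $L_{G'}/L_G\le2/K$. If $U_{G'}>U_G$, then $\Phi_{G'}/\Phi_G>(K/2)^\beta>2$, as required. We distinguish three cases.

*Case 1: $\alpha<1$.* Use a single class, and suppose $U_{G'}\le U_G$. Put $t=(1+D_{G'})/(1+D_G)$. Every member of $G'$ is within $2\Delta'+\rho\le3\Delta'$ of $X_G$, so (3) gives

$$1+D_{G\cup G'}\le(1+6\pi t)(1+D_G).$$

Since $G'$ has no deviation, $U_{G\cup G'}\le U_G$. Hence $1+R_{G'}/R_G\le(1+6\pi t)^\alpha\le1+6\pi t$. Using (2),

$$\frac{U_{G'}}{U_G}=\frac{R_{G'}}{R_G}\,t^{-\alpha}\le6\pi t^{1-\alpha}\le6\pi^2\Big(\frac{L_{G'}}{L_G}\Big)^{2\beta}.$$

Thus $\Phi_{G'}/\Phi_G\le6\pi^2(2/K)^\beta<1/2$.

*Case 2: $\alpha\geq 1$ and diameter.* In each large group, choose a member farthest from the origin. Divide the unit sphere into $O(1)$ sets of diameter at most $1/144$, and classify groups by the direction of the chosen member.

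Let $v,v'$ be the chosen locations for $G,G'$. Then $\Delta/2\le|v|\le2\Delta$, and likewise for $v'$ and $\Delta'$. We show that adding $v'$ does not increase the diameter of $G$. The idea, familiar from spindle convexity [12], is that an intersection of equal balls contains a thickening of each of its chords.

Choose $p\in X_G$ with $|p|\le\rho$, so that $|p-v|\ge\Delta/3$. Let $\tau=|v'|/|v|\le4/K\le1/2$ and $y=(1-\tau)p+\tau v$. For every $x\in X_G$,

$$|y-x|^2=(1-\tau)|p-x|^2+\tau|v-x|^2-\tau(1-\tau)|p-v|^2\le\Delta^2(1-\tau/18).$$

So $|y-x|\le\Delta-\tau\Delta/36\le\Delta-|v'|/72$. For $K\ge288$ we also have

$$|v'-y|\le|v'-\tau v|+\rho\le\frac{|v'|}{144}+\frac{2|v'|}K\le\frac{|v'|}{72}.$$

Hence $|v'-x|\le\Delta$ for all $x\in X_G$. Lemma 1(b) gives $U_{G'}>U_G$.

*Case 3: $\alpha>1$ and perimeter.* Fix a multiple $q\ge20$ of four with $q^{\alpha-1}>33\cdot45^\alpha$. Divide each quadrant into $q/4$ equal sectors at the origin. A large group $G$ *occupies* a sector if it has a member there at distance at least $\Delta_G/q$ from the origin.

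We claim that every large group $G$ occupies at least 17 sectors. Suppose not. Cut each occupied sector by the circles of radii $\Delta/q,2\Delta/q,\dots,2\Delta$. Together with the central disk of radius $\Delta/q$, this covers $G$ by at most $33q$ pieces, each of diameter at most $(1+4\pi)\Delta/q\le14\Delta/q$.

The members in one of these pieces form a set $S$ with $R_S\ge R_G/(33q)$. By (2) and $\Delta\ge K\ge q$, we have $1+D_S\le45\Delta/q$. Then

$$U_S\ge\frac{q^{\alpha-1}}{33\cdot45^\alpha}\cdot\frac{R_G}{\Delta^\alpha}>U_G,$$

so $S$ would secede. This proves the claim.

Some quadrant therefore contains five occupied sectors. Choose five such sectors, and classify the group by the first, third and fifth in angular order. If $G,G'$ share a class, choose occupying members $a,c$ of $G$ in the two outer sectors, and an occupying member $b$ of $G'$ in the middle one.

A whole sector separates $b$ from each of $a$ and $c$. For large $K$ we have $\rho\le\Delta'/K\le|b|\sin(2\pi/q)$. So the disk $B$ of radius $\rho$ about $b$ lies in the cone spanned by $a$ and $c$.

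Points of $B$ have norm at most $3\Delta/K<\Delta/(2q)$. Points of the segment $ac$ have norm at least $\Delta/(\sqrt2q)$, since $a$ and $c$ lie in one quadrant. Thus $B$ lies in the triangle $0ac$.

Each vertex of this triangle is within $\rho$ of $X_G$, so every point of $B$ is too. This forces $b\in X_G$: otherwise, moving $b$ a distance $\rho$ directly away from its nearest point in $X_G$ would give a point of $B$ farther than $\rho$ from $X_G$. Lemma 1(b) now gives $U_{G'}>U_G$. ∎

**Theorem 2.** *For utility (1), the territories of every SAE have density $O(\log W)$ if the coverage is diameter, or if it is planar perimeter and $\alpha\ne1$. For planar perimeter and $\alpha=1$, they have density $O(\log^2W)$.*

*Proof.* The last statement was shown after Lemma 4. For the first, the groups of $\mathcal F$ that are not large satisfy $1+\rho\le L_G\le(K+1)(1+\rho)$. By Lemma 4, there are $O(\log W)$ of them.

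By Lemma 1(a), $\Phi_G$ lies in $[W^{-\beta/\alpha},W]$, which is covered by $O(\log W)$ dyadic intervals. Consider the large groups of one class with $\Phi_G$ in one such interval. By Lemma 5, their values of $L_G$ agree within a factor $K$. Their utilities then agree within a factor $2K^\beta$, so Lemma 4 allows only $O(1)$ of them. Summing over classes and intervals completes the proof. ∎

### C. Encroachment structures in SAE

We use the following separator theorem [10, Lemma 23 of the arXiv version]. For $m$ objects of density $\lambda$ in $\mathbb R^d$, some sphere meets $O(\lambda+\lambda^{1/d}m^{1-1/d})$ of them and has at most $c_dm$ of them strictly on each side. Here $c_d<1$ depends only on $d$.

**Proposition 2.** *Suppose that the coverage is diameter, or planar perimeter with $\alpha\ne1$. Let $\mathcal G$ be the encroachment graph of an SAE with $m$ groups.*

*(a) $\mathcal G$ has $O(m\log W)$ edges.*

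*(b) Deleting $O(m^{1-1/d}\log^{1/d}W)$ nodes splits $\mathcal G$ into two parts of size at most $c_dm$ with no edges between them.*

*(c) If $\mathcal G$ has $\Omega(m^2)$ edges, or is an acyclic orientation of a graph from a family of 3-regular expanders, then $W\ge2^{\Omega(m)}$.*

*For planar perimeter with $\alpha=1$, (a) and (b) hold with $\log^2W$ in place of $\log W$, and (c) holds with $2^{\Omega(\sqrt m)}$.*

*Proof.* Let $\lambda\le m$ be the density. Adjacent groups have intersecting territories. Charge each edge to an endpoint of smaller or equal diameter. No group is charged more than $\lambda$ times, so there are at most $\lambda m$ edges. Deleting the territories that meet the separating sphere gives a separator of size $O(\lambda^{1/d}m^{1-1/d})$. Theorem 2 now gives (a) and (b).

If there are $\Omega(m^2)$ edges, then $\lambda=\Omega(m)$. The same holds for an expander, since each of its balanced separators has $\Omega(m)$ nodes. Theorem 2 then gives (c). Its weaker bound gives the final statement in the same way. ∎

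## V. Realizing Every DAG at an SAE

We now show that population $2^{O(m)}$ suffices for linear coverage. We concentrate almost all of each group at two *poles*, and use a few other agents to create the encroachments. Group sizes will decrease geometrically. To keep their ratio constant, groups with nearby indices must have well-separated poles, while groups with distant indices may be much closer.

### A. From geometry to stability

Write $D(V)$ for the coverage of a finite point set $V$. Let $c>0$ be a sufficiently small absolute constant.

**Definition 3.** A *frame* for a DAG $\mathcal G$ consists of planar point sets $V_1,\dots,V_m$, with two distinguished *poles* $p_i,q_i\in V_i$, such that:

- **(F1)** For $i\ne j$, $V_i$ meets $\operatorname{conv}V_j$ if and only if $(i,j)$ is an edge.
- **(F2)** $|V_i|\le2m^2$ and $D(V_i)=D(\{p_i,q_i\})\le20$.
- **(F3)** If $i<j$ and $x\in V_j$ is not a pole, then $D(V_i\cup\{x\})\ge D(V_i)+c^m$.
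- **(F4)** If $i<j$ and $x$ is a pole of $V_j$, then $D(\{p_i,q_i,x\})\ge D(V_i)+c/(j-i)^2$.

**Lemma 6.** *If $\mathcal G$ has a frame for a linear coverage, then $\mathcal G$ is the encroachment graph of an SAE with $2^{O(m)}$ unit-resource agents.*

*Proof.* Shrink the frame by a factor depending only on $\alpha$, so that $D(V_i)\le1$ and $(1+D(V_i))^\alpha\le4/3$. Increasing such a coverage by $\delta\le1$ multiplies $(1+D)^\alpha$ by at least $1+\alpha\delta/4$. So for some constant $\eta\in(0,1)$, the increases in (F3) and (F4) multiply it by at least $1+\eta^m$ and $1+\eta/(j-i)^2$, respectively.

Set $T=\lceil24/\eta\rceil$ and $n_i=T^{m-i}\lceil16m^2\eta^{-m}\rceil$. Give $G_i$ exactly $n_i$ agents at each pole of $V_i$, and one agent at each other point of $V_i$. There are $2^{O(m)}$ agents, and the encroachment graph is $\mathcal G$ by (F1). For all $i$, and all $j>i$,

$$U_{G_i}\ge\tfrac32n_i,\qquad 2m^2\le\tfrac18n_i,\qquad R_{G_j}\le3n_j\le\tfrac18n_i.$$

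It suffices to show $U_A<U_{G_i}$ for three types of sets $A$, where $j>i$:

1. $A$ is a nonempty proper subset of $G_i$. This excludes secession.
2. $A=G_i\cup S$ with $\emptyset\ne S\subseteq G_j$. This shows that $G_i$ rejects $S$.
3. $A=G_j\cup S$ with $\emptyset\ne S\subseteq G_i$. This shows that $S$ does not want to move.

If $A$ omits all agents of $G_i$ at one of its poles, then $U_A\le R_A\le\frac54n_i<U_{G_i}$. So assume that $A$ includes agents of $G_i$ at both poles. In type 1, (F2) gives $D_A=D_{G_i}$, while $R_A<R_{G_i}$.

Next suppose that $A$ includes an agent of $G_j$ at a pole of $V_j$, as it always does in type 3. By (F4) and the inequality $t^2\le4^{t-1}$ for integers $t\ge1$,

$$\frac{U_A}{U_{G_i}}\le\frac{1+\frac32T^{-(j-i)}}{1+\eta/(j-i)^2}<1.$$

The remaining case is type 2 with no agent of $S$ at a pole. Then $|S|\le2m^2$, and (F3) gives

$$\frac{U_A}{U_{G_i}}\le\frac{1+m^2/n_i}{1+\eta^m}<1.\qquad∎$$

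### B. Constructing frames

To separate the poles, we use the classical fact that $\sqrt2$ is badly approximable. Let $a_j$ be the fractional part of $j\sqrt2$. If $t\ge1$ is an integer and $k$ is the integer nearest to $t\sqrt2$, then $|t\sqrt2-k|=|2t^2-k^2|/(t\sqrt2+k)\ge1/(4t)$. Hence

$$|a_i-a_j|\ge\frac1{4|i-j|}\qquad(i\ne j). \tag{4}$$

**Lemma 7.** *Every DAG has a frame for perimeter.*

*Proof.* Let the poles of $V_j$ be the endpoints of the segment $y=a_jx+a_j^2$, $|x|\le3$. Segments $j$ and $k$ cross at $(-a_j-a_k,\,-a_ja_k)$. Add this point to $V_j$ for each edge $(j,k)$. Then (F2) holds.

For $i\notin\{j,k\}$, the vertical distance from this crossing to line $i$ is $|a_i-a_j||a_i-a_k|\ge1/(16m^2)$. For $i\ne j$, the vertical distance from a pole of $V_j$ to line $i$ is

$$|a_i-a_j|\,|{\pm3}+a_i+a_j|\ge\frac1{4|i-j|}.$$

These distances are positive, which gives (F1).

All slopes lie in $[0,1]$, so Euclidean distances to the lines are at least $1/\sqrt2$ times the vertical ones. Each segment has length $\ell\le9$. Adding a point at distance at least $\delta$ from its line, where $\delta\le1$, increases the perimeter by at least $\sqrt{\ell^2+4\delta^2}-\ell\ge\delta^2/5$. This gives (F3) and (F4). ∎

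Diameter needs more care, because a point well outside a territory may leave its diameter unchanged. We exclude each such point by giving the group a member almost opposite to it on a circle. Put

$$u(\phi)=(\sin\phi,\cos\phi),\qquad\omega=10^{-3}m^{-2},\qquad w_h=4^{-h}\omega,\qquad\gamma=w_{m+1}.$$

Assign the angles $4\omega,8\omega,12\omega,\dots$ to the edges of $\mathcal G$. The construction is as follows.

1. The poles of $V_h$ are $(\pm\cos w_h,\ a_h/4)$.
2. For each edge $(i,j)$, with angle $\theta$:
   - add two *guards* $u(\theta\pm\gamma)/\cos\gamma$ to $V_j$;
   - add the *envoy* $u(\theta)$ and the two points $-u(\theta\pm2w_i)$ to $V_i$;
   - add $u(\theta+w_h)$ and $-u(\theta-w_h)$ to each $V_h$ with $h<j$ and $h\ne i$.

**Lemma 8.** *These sets form a frame for diameter.*

*Proof.* A point from step 2 is a positive or negative multiple of some $u(\phi)$. We call it *upper* or *lower* accordingly, with *angle* $\phi$ and *offset* $\phi-\theta$. All angles lie in $[0,0.003]$, and all offsets have absolute value at most $\omega/2$. Angles belonging to different edges therefore differ by at least $3\omega$. Inspecting the offsets shows that all these points are distinct.

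An upper and a lower point on the unit circle, with angles differing by $\psi$, are at distance

$$2\cos(\psi/2). \tag{5}$$

If the upper point is a guard, the distance is at least (5) and exceeds it by at most $\gamma^2$.

*(F2).* We have $|V_h|\le2+3\binom m2\le2m^2$. The poles of $V_h$ are at distance $2\cos w_h$. An upper and a lower point of $V_h$ belonging to the same edge lie on the unit circle, and their angles differ by exactly $2w_h$. So they too are at distance $2\cos w_h$. If they belong to different edges, their distance is at most

$$2\cos(3\omega/2)+\gamma^2<2-\omega^2<2\cos w_h.$$

All other pairs in $V_h$ are at distance less than $1.7$. Thus $D(V_h)=2\cos w_h$.

*(F3).* Let $h<k$, and let $x\in V_k$ be a point added for the edge $(i,j)$. Then $h<k\le j$, so $V_h$ also received points for this edge. The offset $\sigma$ of $x$ satisfies $|\sigma|\le2w_k\le w_h/2$. We find a point of $V_h$ on the opposite side whose angle differs from that of $x$ by at most $2w_h-\gamma$.

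- If $h\ne i$, take the opposite point with offset $\pm w_h$. The difference is at most $3w_h/2$.
- If $h=i$ and $x$ is lower, take the envoy. The difference is at most $w_h/2$.
- If $h=i$ and $x$ is upper, then $x$ is not the envoy, so $|\sigma|\ge\gamma$. One of the two lower points gives the difference $2w_h-|\sigma|$.

By (5), the distance from $x$ to this point is at least

$$2\cos(w_h-\gamma/2)\ge2\cos w_h+\gamma\sin(w_h-\gamma/2)\ge D(V_h)+\gamma^2.$$

Finally, $\gamma^2\ge c^m$ for small $c$.

*(F4).* Let $h<k$. Compare a pole of $V_k$ with the opposite pole of $V_h$. Their horizontal separation is at least $2\cos w_h$. By (4), their vertical separation is at least $\delta=1/(16(k-h))$. Their distance is therefore at least $D(V_h)+\delta^2/5$.

*(F1).* Each envoy is the midpoint of its two guards, so every edge yields an encroachment. Conversely, let $x\in V_h$ and $k\ne h$, and suppose that $x$ is not the envoy of an edge $(h,k)$. We separate $x$ strictly from $V_k$ by a linear function.

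If $x$ is not a pole, use $z\mapsto\langle x,z\rangle/|x|$. Its value at $x$ is $|x|\ge1$. Its value is smaller at every pole, and at every other point of norm at most $|x|$. This leaves only the case where $|x|=1$ and $z\in V_k$ is a guard. There the value is at least 1 only if $x$ is upper and its angle is within $\gamma$ of the angle of $z$. Then $x$ belongs to the same edge as $z$, and its offset has absolute value at most $2\gamma<w_m$. So $x$ is the envoy of an edge $(h,k)$, which we excluded.

If $x$ is the right pole of $V_h$, use $(z_1,z_2)\mapsto z_1\pm z_2/2$, with the sign of $a_h-a_k$. Its value exceeds $0.8$ at $x$, and is below $0.6$ at every point of $V_k$ other than the right pole. By (4), its value at $x$ exceeds its value at that pole by

$$\cos w_h-\cos w_k+\frac{|a_h-a_k|}8\ge\frac1{32m}-\omega^2>0.$$

For the left pole, replace $z_1$ by $-z_1$. ∎

A frame for diameter embeds unchanged in $\mathbb R^d$. Lemmas 6–8 and Proposition 2 thus give our main theorem.

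**Theorem 3.** *Fix $d\ge2$, $\alpha>0$, the utility (1), and a linear coverage. Every DAG on $m$ nodes is the encroachment graph of an SAE with $2^{O(m)}$ unit-resource agents. If the coverage is diameter or $\alpha\ne1$, then*

$$W_{\rm SAE}(m)=2^{\Theta(m)}.$$

*For planar perimeter and $\alpha=1$, we have $W_{\rm SAE}(m)\ge2^{\Omega(\sqrt m)}$.*

Realizing the transitive tournament gives $m$ pairwise intersecting territories with $\log W=O(m)$. Hence the $O(\log W)$ bound in Theorem 2 cannot be improved.

## VI. Conclusion and Future Work

For the utilities $R/(1+D)^\alpha$, both equilibrium notions permit every acyclic encroachment pattern, but at very different cost. A quadratic population always suffices against individual deviations. It also suffices against joint deviations for higher-order coverage. For diameter, joint deviations force logarithmic density, and realizing all $m$-node DAGs takes population $2^{\Theta(m)}$. Planar perimeter behaves in the same way when $\alpha\neq1$.

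Two gaps remain. One is the logarithmic factor in Theorem 1. The other is planar perimeter at $\alpha=1$, where neither the merger argument nor the secession argument of Lemma 5 applies. It would also be interesting to characterize the families of DAGs that an SAE of polynomial population can sustain. Proposition 2 gives necessary conditions.
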